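\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\overline{N}^1}
\newcommand{\G}{\mathcal{G}}
\newcommand{\exc}{\operatorname{exc}}

\begin{document}

\title{The Overlap Thresholds of Imbalanced Logistic Regression by Sparse Independent Binary Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the maximum likelihood estimate of logistic regression, and its limit imbalanced counterpart, exist for a random binary design. The predictors are independent within each class, their number $p$ has the same order as the two class sizes, and the coefficients and signal strength are bounded. The frequencies may lie anywhere between $c\log p/p$ and $1/2$. For each estimate we find a sharp threshold on $p$, given by a convex problem. Below it, with probability tending to one, the estimate exists as soon as every predictor takes both values in both classes. For the limit estimate we also assume that the rarest predictors have a larger expected count, by a fixed factor, in the majority class. Above the threshold the estimate does not exist, provided that every observation has a one in a given block of order $p$ predictors with comparable frequencies. When all coefficients are small, the thresholds are those of a Gaussian design. Without signal and with $s$ controls per case, both behave like $2\log s$ predictors per case for large $s$.
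\end{abstract}

MS classification: Primary 62J12, 60D05; secondary 60B20, 05C80.

\section{Introduction}

The maximum likelihood estimate (MLE) of a logistic regression exists when the two classes overlap \cite{Silvapulle,AA}. Following Owen \cite{Owen}, Runge \cite{Runge} replicates the majority class infinitely often and obtains a limit imbalanced estimate. This estimate requires a stronger overlap: the mean of the minority class must be surrounded by the majority observations. The lasso paths of \cite{Runge} are built under that hypothesis, for databases of adverse drug reactions whose predictors are binary, numerous and rarely equal to one.

A simple necessary condition is noted in \cite{Runge}: each predictor must take both values in both classes. We call it the \emph{column condition}. It cannot always suffice, since too many predictors separate even randomly labelled data. We ask how many predictors can be used before it stops being sufficient.

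Cover \cite{Cover} found the threshold $p=n/2$ for $n$ points in general position with symmetric random labels. Cand\`es and Sur \cite{CS} found it for Gaussian predictors in the presence of signal. Their result was extended to elliptical predictors \cite{TY} and to two Gaussian classes \cite{DKT,Mignacco}. Universality theorems are available for random cones \cite{OT} and for maximum margin classifiers \cite{MRSS}, and finite sample sufficient conditions are given in \cite{CLM}. These results rely on general position, rotational symmetry, or moment and regularity assumptions that fail for very sparse binary predictors. Moreover, a comparison of averages cannot settle our question. Near the frequency $\log p/p$, existence may depend on a single entry of the design.

We work with predictors that are independent within each class, class sizes of order $p$, bounded coefficients and signal, and frequencies at least of order $\log p/p$. The paper is organized as follows.

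\begin{itemize}
\item In Section \ref{sec:main}, we define one threshold for each overlap condition and state the two theorems. They allow coefficients of order one, in which case the thresholds involve the actual law of the predictors. To our knowledge, these are the first sharp existence thresholds for sparse binary designs.
\item In Section \ref{sec:gauss}, we compare the part of a classifier carried by its small coefficients with a Gaussian model.
\item In Section \ref{sec:below}, we prove that the column condition is sufficient below the threshold. For strong overlap we use an imbalance assumption on the rarest predictors. The main step shows that a separating function cannot be concentrated on a few rare predictors.
\item In Section \ref{sec:above}, we prove exact separation above the threshold, when no observation vanishes on a given block of order $p$ predictors with comparable frequencies.
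\end{itemize}

Several methods are borrowed. We use Gordon's inequality \cite{Gordon,TOH} and Lindeberg's method for free energies \cite{Chatterjee,KM,MS}. The corrections by fresh columns follow an idea of Kim and Roche \cite{KR}. The use of expansion to spread the vectors of a kernel comes from \cite{BGIKS,GLR}. Our first theorem is analogous to the fact that the singularity of a sparse Bernoulli matrix is explained by a null row or column \cite{BR,LT}.

\section{The overlap thresholds}\label{sec:main}

\subsection{Random design and overlap conditions}

We observe $n=n_0+n_1$ independent rows $x_i\in\{0,1\}^p$. The $n_0$ rows of class $0$ have law $P_0=\bigotimes_j\mathrm{Ber}(b_j)$. The $n_1$ rows of class $1$ have law $P_1(x)\propto e^{\beta\cdot x}P_0(x)$, as prescribed by the logistic model. Thus $P_1=\bigotimes_j\mathrm{Ber}(a_j)$, with $\operatorname{logit}a_j=\operatorname{logit}b_j+\beta_j$. We put $y_i=1$ in class $1$ and $y_i=-1$ in class $0$. The mean of the rows of class $1$ is $\Nb$.

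All parameters may depend on $p\to\infty$. Throughout, for a fixed $K\ge1$,
\begin{equation}\label{A}
\frac1K\le\frac{n_0}p,\frac{n_1}p\le K,\qquad \frac{\log p}{Kp}\le b_j\le\frac12,\qquad |\beta_j|\le K,\qquad \sum_jb_j\beta_j^2\le K.
\end{equation}
An event holds \emph{w.h.p.} if its probability tends to one. The positive constants $c,C$ depend only on $K$ unless stated otherwise. We write $t_\pm=\max(\pm t,0)$.

A nonzero affine function $g$ is a \emph{weak separator} if $y_ig(x_i)\ge0$ for all $i$. It is a \emph{strong separator} if $g\le0$ on the rows of class $0$ and $g(\Nb)\ge0$. The adjectives refer to the overlap that $g$ prevents. Let $O_w$ and $O_s$ be the events that there is no weak, respectively no strong, separator.

The MLE exists and is unique exactly on $O_w$ \cite{Silvapulle,AA}. The event $O_s$ says that $\Nb$ is interior to the convex hull of class $0$, which is the corresponding condition for the limit imbalanced estimate \cite[Theorem 3.2]{Runge}. If $\mathcal C$ denotes the column condition, then $O_s\subset O_w\subset\mathcal C$.

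\subsection{Main results}

For two real random variables $G_0,G_1$, define $R_w,R_s\ge0$ by
\begin{align*}
R_w(G_0,G_1)^2&=n_0\E (G_0)_+^2+n_1\E (G_1)_-^2,\\
R_s(G_0,G_1)^2&=n_0\E (G_0)_+^2+n_1(\E G_1)_-^2.
\end{align*}
Let $Z$ be an independent standard Gaussian variable. We write $R(g+tZ)$ when $G_k=g(X)+tZ$ with $X\sim P_k$. The two \emph{thresholds} are
\begin{equation}\label{threshold}
p_w=\inf_{g\text{ affine}}R_w(g+Z)^2,\qquad p_s=\inf_{g\text{ affine}}R_s(g+Z)^2.
\end{equation}
They are deterministic, and $p_s\le p_w\le n/2$. We use $(O,R,p_*)$ for either triple.

\begin{thm}\label{thm:below}
Assume \eqref{A} and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $p\le(1-\varepsilon)p_w$, then $\PP(\mathcal C\setminus O_w)\to0$.
\item[(ii)] If $p\le(1-\varepsilon)p_s$ and
\begin{equation}\label{B}
n_0b_j\ge(1+1/K)\,n_1a_j\quad\text{whenever }pb_j\le\log^2p,
\end{equation}
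then $\PP(\mathcal C\setminus O_s)\to0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:above}
Assume \eqref{A} and fix $\varepsilon>0$. Let $\mathcal S$ be a deterministic set of at least $p/K$ columns whose frequencies $b_j$ are within a factor $K$ of each other. Let $\mathcal N$ be the event that every row has a one in $\mathcal S$. For either overlap condition, if $p\ge(1+\varepsilon)p_*$, then $\PP(O\cap\mathcal N)\to0$.
\end{thm}

\begin{remark}
If all frequencies are comparable, we can take every column in $\mathcal S$, and $\mathcal N$ only excludes null rows. For frequencies following a power law, we can take the rarer half. The event $\mathcal N$ holds w.h.p. when $pb_j/\log p\to\infty$ on $\mathcal S$. It appears because a null row in each class forces $g(0)=0$ for a weak separator, a constraint absent from \eqref{threshold}.
\end{remark}

\subsection{Some explicit thresholds}

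The problem \eqref{threshold} is convex. By Jensen's inequality, it is enough to consider functions that ignore the predictors with $\beta_j=0$ and give equal coefficients to predictors with equal $(b_j,\beta_j)$. For instance, suppose that exactly $k$ predictors have an effect, all with frequencies $b$ and $a$ in the two classes. Then
\[
p_*=\inf_{r,t}R(r+tS_0+Z,\;r+tS_1+Z)^2,\qquad S_0\sim\mathrm{Bin}(k,b),\quad S_1\sim\mathrm{Bin}(k,a).
\]
For small coefficients we recover the formula for two Gaussian classes. The proof is in Subsection \ref{sub:elem}.

\begin{proposition}\label{prop:gauss}
Assume \eqref{A}, $\max_j|\beta_j|\to0$ and $\sum_jb_j(1-b_j)\beta_j^2\to\gamma^2$, with $\gamma\ge0$. Then
\[
p_*=\inf_{r,t}R\Big(r+\sqrt{1+t^2}\,Z,\;r+\gamma t+\sqrt{1+t^2}\,Z\Big)^2+o(n).
\]
\end{proposition}

Put $f(s)=\min_{t\ge0}\{t^2+s\,\E(Z-t)_+^2\}$. If $\beta=0$ and $s=n_0/n_1\ge1$, we may take $g$ constant, which gives
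\[
p_s=n_1f(s),\qquad p_w=n_1\big(1+f(s-1)\big).
\]
The Gaussian tail estimate gives $f(s)\sim2\log s$ as $s\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$n_0/n_1$&1&10&100&1000\\\hline
$p_w/n_1$&1&2.7&5.2&8.4\\
$p_s/n_1$&0.39&1.7&4.2&7.4
\end{tabular}
\caption{Rounded thresholds, in predictors per case, when $\beta=0$.}
\end{table}

\begin{corollary}
Let $\beta=0$ and $b_j=b$ for all $j$, where $b=b(p)\in(0,1/2]$ is arbitrary. Suppose $n_0/n_1\to s\in(1,\infty)$ and $p/n_1\to r\in(0,\infty)$. Then
\[
\PP(O_w)=\begin{cases}\exp(-pe^{-n_1b})+o(1)&\text{if }r<1+f(s-1),\\ o(1)&\text{if }r>1+f(s-1).\end{cases}
\]
The first formula holds for $O_s$ if $r<f(s)$, and $\PP(O_s)\to0$ if $r>\max(1,f(s))$.
\end{corollary}

\begin{proof}
Independence of the columns gives $\PP(\mathcal C)=\exp(-pe^{-n_1b})+o(1)$. It is therefore enough to consider subsequences with $n_1b\ge\log p-O(1)$. Conditions \eqref{A} and \eqref{B} then hold for some $K$. If $r>1$, we have $n(1-b)^p\to0$, so w.h.p. no row is null. We apply the two theorems.
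\end{proof}

\section{Comparison with a Gaussian design}\label{sec:gauss}

\subsection{Elementary properties}\label{sub:elem}

Let $\sigma_j^2=b_j(1-b_j)$ and $\mu_j=(a_j-b_j)/\sigma_j$. By \eqref{A}, the numbers $a_j,b_j,\sigma_j^2$ are comparable, $1-a_j\ge c$, and $|\mu_j|\le C\sigma_j|\beta_j|$. In particular $\|\mu\|\le C$, where $\|\cdot\|$ is the Euclidean norm. Expectation under $P_k$ is denoted by $\E_k$. We write
\[
g(x)=g_0+\sum_ju_j(x_j-b_j),\qquad \theta_j=\sigma_ju_j,\qquad \|g\|^2=\E_0g^2=g_0^2+\|\theta\|^2,
\]
so that $\E_1g=g_0+\mu\cdot\theta$. Let $\G_M$ be the set of affine functions with $\|g\|\le M$ and $\max_j|u_j|\le M$. By Rosenthal's inequality, their moments of any fixed order are bounded in terms of $M$.

For a set $J$ of columns, put $b(J)=\sum_{j\in J}b_j$. A row \emph{meets} $J$ if it has a one in $J$, and \emph{avoids} $J$ otherwise. The function $g^J$ is obtained from $g$ by setting $x_j=0$ for $j\in J$.

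We will often use the following facts. The functional $R$ is positively homogeneous. It changes by at most $t\sqrt n$ when both laws move by at most $t$ in the Wasserstein distance $W_2$. It does not decrease when independent centered noise is added. Finally, consider a sum of independent centered terms, each bounded by $o(1)$, with bounded total variance. By Lindeberg's theorem and uniform integrability, it is at $W_2$ distance $o(1)$ from the Gaussian variable with the same variance.

The product structure gives $\E_0(P_1/P_0)^4\le\exp(C\sum_jb_j\beta_j^2)\le C$. Hence $\E_1g_+\le C(\E_0g_+^2)^{1/2}$. Since $\E_1|g|\le2\E_1g_++(\E_1g)_-$, we obtain
\begin{equation}\label{coercive}
R(g)\ge c\sqrt n\,\E_1|g|.
\end{equation}

\begin{lemma}\label{lem:bounded}
For each $\alpha\in(0,1)$ there is $M=M(\alpha,K)$ such that some $g\in\G_M$ satisfies $R(g+Z)\le\sqrt{p_*}+\alpha\sqrt n$.
\end{lemma}

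\begin{proof}
Choose an affine $g$ satisfying the inequality with $\alpha/2$. Then $\E_1|g|\le C$ by \eqref{coercive}. Let $D=\{j:|u_j|>t\}$, with $t$ large. For independent $X,X'\sim P_1$, L\'evy's inequality gives
\[
\PP(X_D\ne X'_D)\le2\PP(|g(X)-g(X')|>t)\le C/t.
\]
Thus $b(D)\le C/t$. The function $g^D$ is independent of the event $\{X_D=0\}$ and equals $g$ on it. Consequently
\[
\E_k(g^D+Z)_\pm^2\le(1+C/t)\,\E_k(g+Z)_\pm^2.
\]
H\"older's inequality also gives
\[
P_1(X_D=0)\,\E_1g^D\ge\E_1g-\E_1[g_+;X_D\ne0]\ge\E_1g-Ct^{-1/4}.
\]
So $R(g^D+Z)\le R(g+Z)+\alpha\sqrt n/2$ for $t$ large. Lastly, $V=\E_1(g^D)^2$ satisfies
\[
V^3\le(\E_1|g^D|)^2\,\E_1(g^D)^4\le C(V^2+t^2V),
\]
which bounds $\|g^D\|$ in terms of $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Here $\|\mu\|\to\gamma$. The argument for \eqref{coercive} applies to the Gaussian pair, so $r,t$ may be kept bounded. For the upper bound we take $g_0=r$ and $\theta=t\mu/\|\mu\|$, or $\theta=0$ if $\gamma=0$, and use the central limit theorem.

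For the lower bound, Lemma \ref{lem:bounded} lets us assume $g\in\G_M$. Put $\alpha=\max_j|\beta_j|^{1/2}$ and $H=\{j:|u_j|>\alpha\}$. Then $\|\mu_H\|\le CM\alpha$. A coordinatewise coupling shows that the part of $g$ carried by $H$ has the same law in both classes, up to $o(1)$ in $W_2$. By Jensen's inequality we may replace it by a constant. The remaining part, with standardized coefficients $\theta'$, is asymptotically Gaussian. Its variance is $\|\theta'\|^2$ and its mean difference is $\gamma t+o(1)$ for some $|t|\le\|\theta'\|$. Reducing its variance to $t^2$ can only decrease $R$.
\end{proof}

\subsection{Replacing the light columns}

We put
\[
\rho=\min_jb_j,\qquad d=n\rho\ge c\log n,\qquad \tau=d^{-2/5}.
\]
A vector of bounded norm has $O(nd^{-1/5})=o(p)$ coordinates larger than $\tau\sqrt\rho$ in absolute value.

Fix disjoint sets $H$ and $T$ of \emph{heavy} and \emph{light} columns, with $|\mu_j|\le\tau\sqrt\rho$ on $T$. Fix $g_H\in\G_M$ depending only on the heavy columns. Let $\xi_{ij}=(x_{ij}-\E x_{ij})/\sigma_j$. The function with heavy part $g_H$ and standardized light coefficients $\theta\in\R^T$ has margins
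\[
m_i(\theta)=y_i\Big(g_H(x_i)+1_{y_i=1}\,\mu_T\cdot\theta+\sum_{j\in T}\xi_{ij}\theta_j\Big).
\]
In the \emph{Gaussian model}, the $\xi_{ij}$ with $j\in T$ are replaced by independent standard Gaussian variables. The heavy columns stay binary.

\begin{lemma}\label{lem:lind}
Let $\Theta\subset\R^T$ be a nonempty finite set of vectors of bounded norm, with $|\theta_j|\le3\tau\sqrt\rho$ and $\log|\Theta|=O(n)$. Let $Q\ge0$ be a $C^3$ function of the margins, which may also depend on the heavy columns. Suppose that for each $i$ one of the following holds:
\begin{enumerate}
\item[(a)] the first three derivatives of $Q$ in $m_i$ are bounded by a constant;
\item[(b)] $Q=(\kappa-m_i)_+^4+Q_i$, where $\kappa$ is a constant and $Q_i$ does not depend on row $i$.
\end{enumerate}
Then the values of $\E\min_\Theta Q$ in the two models differ by $o(n)$, uniformly in $H,T,g_H,\Theta$.
\end{lemma}

The proof is in Appendix \ref{app:lind}.

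We analyse the Gaussian model with the Gaussian min-max theorem \cite{Gordon,TOH}, applied conditionally on the heavy columns. In our notation it reads as follows. Let $(Z_i)_{i\le n}$ and $h\in\R^T$ be independent standard Gaussian vectors, and put
\[
\widetilde m_i(\theta)=y_i\big(g_H(x_i)+1_{y_i=1}\,\mu_T\cdot\theta+\|\theta\|Z_i\big).
\]
For compact sets $\Theta,\Lambda$ and $r\in\R^n$, define
\[
\Phi=\min_{\theta\in\Theta}\max_{\lambda\in\Lambda}\lambda\cdot(r-m(\theta)),\qquad
\widetilde\Phi=\min_{\theta\in\Theta}\max_{\lambda\in\Lambda}\big\{\lambda\cdot(r-\widetilde m(\theta))+\|\lambda\|\,h\cdot\theta\big\}.
\]
Then, for all real $t$,
\begin{align}
\PP(\Phi<t)&\le2\PP(\widetilde\Phi\le t),\label{G1}\\
\PP(\Phi>t)&\le2\PP(\widetilde\Phi\ge t)\quad\text{if $\Theta$ and $\Lambda$ are convex.}\label{G2}
\end{align}

We denote by $\mathcal K$ the cone $\R_+^n$ in the weak case. In the strong case, it is the cone of nonnegative vectors that are constant on class $1$. The Euclidean projection onto $\mathcal K$ is $\Pi$. It takes positive parts, after first averaging over class $1$ in the strong case. We also use the bounded $C^3$ loss $\ell(t)=t_-^4/(1+t_-^4)$.

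\section{Overlap below the threshold}\label{sec:below}

To prove Theorem \ref{thm:below}, we may pass to a subsequence on which $\PP(\mathcal C)$ is bounded away from zero. We assume this throughout the section, together with \eqref{B} in the strong case.

\subsection{Regularity of the design}

The \emph{excess} of a set $J$ of columns is $\exc(J)=\sum_i(\sum_{j\in J}x_{ij}-1)_+$. For a small constant $c_0>0$, a column $j$ is \emph{low in a class} if it has fewer than $c_0nb_j$ ones there. Let $L$ be the set of columns that are low in at least one class.

\begin{lemma}\label{lem:reg}
There are numbers $c_\alpha\in(0,\alpha^2]$, nondecreasing in $\alpha$, such that for each fixed $\alpha\in(0,1)$ the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every affine $g$ satisfies $\sum_ig(x_i)^2\le Cn\|g\|^2$.
\item[(b)] Every column $j$ has at most $Cnb_j$ ones.
\item[(c)] If $b(J)\le c_\alpha$, then $\exc(J)\le\alpha nb(J)$.
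\item[(d)] We have $b(L)=o(1)$, and no row has two ones in $L$. Every column $j$ has at most $c_0nb_j/2$ ones in rows meeting $L\setminus\{j\}$.
\item[(e)] Under \eqref{B}, no column is low in class $0$.
\end{enumerate}
\end{lemma}

These estimates are proved in Appendix \ref{app:count}.

\subsection{A separator cannot be concentrated}

\begin{lemma}\label{lem:reduce}
There is a constant $c_1>0$ with the following property. For each $\delta>0$ there is $M$ such that, w.h.p., if $\mathcal C$ holds and a separator exists, then there are a set $D$ and a function $g\in\G_M$ satisfying:
\begin{enumerate}
\item[(a)] $b(D)\le\delta$, $g$ does not depend on $x_D$, and $\E_1|g|\ge c_1$;
\item[(b)] in the weak case, $y_ig(x_i)\ge0$ on all rows avoiding $D$;
\item[(c)] in the strong case, $g\le0$ on the rows of class $0$ avoiding $D$, and $g(\Nb)\ge-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
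We work on the events of Lemma \ref{lem:reg} and start from a separator $g$. Put $L'=L$ in the weak case and $L'=\{j\in L:u_j<0\}$ in the strong case. Order the other columns by decreasing $|u_j|$. Let $J_\alpha$ be the longest initial segment with $b(J_\alpha)\le c_\alpha$, and put
\[
g_\alpha=g^{J_\alpha\cup L'},\qquad A_\pm(J)=\sum_{j\in J}b_j(u_j)_\pm,\qquad A=A_++A_-.
\]

\emph{An expansion inequality.} Let $e_i$ be the sum of the numbers $|u_j|x_{ij}$, $j\in J_\alpha$, with the largest one omitted. Integrating Lemma \ref{lem:reg}(c) over the level sets of $|u|$ gives $\sum_ie_i\le\alpha nA(J_\alpha)$. By considering the sign of the largest term, we see that
\[
\sum_{j\in J_\alpha}(u_j)_+x_{ij}\le e_i+\Big(\sum_{j\in J_\alpha}u_jx_{ij}\Big)_+.
\]
On a row of class $0$ avoiding $L'$, the last term is at most $|g_\alpha(x_i)|$. Every $j\notin L'$ has at least $c_0nb_j/2$ ones in such rows, by (d) and (e).

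Given $J\subset J_\alpha$, we sum over those rows that also meet $J$. There are at most $Cnb(J)$ of them. The Cauchy--Schwarz inequality and Lemma \ref{lem:reg}(a) yield
\begin{equation}\label{expansion}
A_+(J)\le C\alpha A(J_\alpha)+C\sqrt{b(J)}\,\|g_\alpha\|.
\end{equation}
In the weak case, class $1$ gives the same bound for $A_-(J)$.

\emph{The largest coefficients.} Let $\alpha_0$ be a small constant. Write $g_{\alpha_0}=t+w$, where $t\in\R$ and $\E_0w=0$. In this paragraph $A_\pm=A_\pm(J_{\alpha_0})$. At least half of the rows of each class avoid $J_{\alpha_0}\cup L'$. Those of class $0$ show that $t\le C\|w\|$. By \eqref{expansion},
\[
A_+\le C\alpha_0(A_++A_-+|t|+\|w\|).
\]
In the weak case the same bound holds for $A_-$, and class $1$ gives $t\ge-C\|w\|$. In the strong case, the negative coefficients in $J_{\alpha_0}$ belong to columns outside $L$, and the coefficients in $L'$ are negative. Hence
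\[
0\le g(\Nb)\le t+C\|w\|+CA_+-cA_-,
\]
so $A_-+|t|\le C(\|w\|+A_+)$. The constants do not depend on $\alpha_0$. Taking it small enough, we obtain in both cases
\begin{equation}\label{apriori}
A(J_{\alpha_0})+|t|\le C\|w\|.
\end{equation}

If $w=0$, this gives $g=\sum_{j\in L'}u_jx_j$. In the weak case, by $\mathcal C$ and (d), each $j\in L'$ occurs in both classes in rows having no other one in $L'$. This forces $u_j=0$. In the strong case, $\mathcal C$ gives $g(\Nb)<0$ unless $L'$ is empty. Since $g$ is a nonzero separator, $w\ne0$. We normalize $\|w\|=1$.

\emph{Removing the unbounded coefficients.} Let $\alpha\le\alpha_0$, and let $j$ be the first column after $J_\alpha$. By \eqref{apriori},
\[
c_\alpha|u_j|\le A(J_\alpha)+b_j|u_j|\le C.
\]
Thus the coefficients outside $J_\alpha\cup L'$ are at most $C/c_\alpha$ in absolute value. Together with \eqref{apriori}, this gives $\|g_\alpha\|\le C(\alpha)$.

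Take $M>C/c_\alpha$ and $D=L'\cup\{j:|u_j|>M\}$. Then $D\setminus L'\subset J_\alpha$ and $b(D\setminus L')\le C/M$. Moreover $\|g^D\|\le C\sqrt M$. In the strong case, \eqref{expansion} gives
\[
g^D(\Nb)\ge-CA_+(D\setminus L')\ge-C\alpha-C(\alpha)M^{-1/2}.
\]
We choose $\alpha$ small and then $M$ large in terms of $\delta$.

Finally, $g^D$ is the sum of $w$ and an independent function. Under $P_1$, $w$ has variance at least $c$ and fourth moment at most $C$, since its coefficients are bounded by $C/c_{\alpha_0}$. Therefore $\E_1|g^D|\ge\frac12\E_1|w-\E_1w|\ge c_1$, with $c_1$ independent of $\delta$. The function $g^D$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}

We show that, if $\delta$ is small in terms of $\varepsilon$ and $K$, then w.h.p. no pair $(D,g)$ as in Lemma \ref{lem:reduce} exists.

\emph{Discretization.} Let $I$ be the set of rows avoiding $D$, restricted to class $0$ in the strong case. For margins $m_i=y_ig(x_i)$, define
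\[
Q=\sum_{i\in I}\ell(m_i)\quad\text{(weak)},\qquad
Q=\sum_{i\in I}\ell(m_i)+n_1\ell\Big(2\delta+\frac1{n_1}\sum_{y_i=1}\chi(m_i)\Big)\quad\text{(strong)}.
\]
Here $\chi$ is smooth and bounded, has bounded derivatives, and satisfies $|\chi(t)-t|\le t^2/B'$ for a large constant $B'$. By Lemma \ref{lem:reg}(a), $\sum_im_i^2\le C(M)n$. The same bound holds w.h.p. in the Gaussian model. We choose $B'$ so that $\chi$ changes the average over class $1$ by at most $\delta$ in both models. A pair given by Lemma \ref{lem:reduce} then has $Q=0$.

Round $g_0$ towards zero to a multiple of $\eta$, and each $\theta_j$ towards zero to a multiple of $\eta/\sqrt p$. For small fixed $\eta$, the rounded function lies in $\G_M$, has $\E_1|g|\ge c_1/2$, and satisfies
\begin{equation}\label{round}
Q\le C(M,\delta)\,\eta n.
\end{equation}
Let $H$ consist of $D$ and the columns where $|\theta_j|$ or $|\mu_j|$ exceeds $\tau\sqrt\rho$. Let $T$ be its complement. Since $|D|\le\delta/\rho$, we have $|H|=o(p)$. Counting lattice points in a ball shows that there are $e^{o(n)}$ possible triples $(D,H,g_H)$, where $g_H$ includes $g_0$. For each triple, the set $\Theta$ of possible light coefficients with $g\in\G_M$ and $\E_1|g|\ge c_1/2$ has size $e^{O(n)}$.

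\emph{The Gaussian model.} Fix a triple with $\Theta$ nonempty. All estimates below are uniform in this triple. For $\theta\in\Theta$, put
\[
R_\theta=R\big(g_H(X^0)+\|\theta\|Z,\;g_H(X^1)+\mu_T\cdot\theta+\|\theta\|Z\big),\qquad X^k\sim P_k.
\]
The central limit theorem and \eqref{coercive} give, for large $p$,
\begin{equation}\label{nondeg}
R_\theta\ge c\sqrt n,
\end{equation}
where $c$ does not depend on $\delta,M,\eta$.

Set $e=\mu_T/\|\mu_T\|$ if $\|\mu_T\|\ge\sqrt\tau$, and $e=0$ otherwise. Write $\theta=te+\theta'$, with $t=e\cdot\theta$. The light coefficients of
\[
\widetilde g=g_H+t\sum_{j\in T}e_j(x_j-b_j)/\sigma_j
\]
are $O(\sqrt\tau)$, and $\mu_T\cdot\theta'=o(1)$. The central limit theorem and the definition of $p_*$ give
\[
R_\theta=R(\widetilde g+\|\theta'\|Z)+o(\sqrt n)\ge\|\theta'\|\sqrt{p_*}-o(\sqrt n).
\]
W.h.p., $h\cdot e=o(\sqrt n)$ and $\|h\|\le\sqrt p+o(\sqrt n)$. Since $p\le(1-\varepsilon)p_*$, it follows that, simultaneously for all $\theta$,
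\begin{equation}\label{hbound}
h\cdot\theta\ge-(1-\varepsilon/2)R_\theta-o(\sqrt n).
\end{equation}

Let $r=0$, except that $r_i=-3\delta$ on class $1$ in the strong case. Call a row \emph{discarded} if it does not appear in $Q$. Let $\Lambda$ consist of the vectors of $\mathcal K$ that vanish on discarded rows and have all entries at most $B$. In $\widetilde\Phi$, we use the vector $\lambda$ obtained from $\Pi(r-\widetilde m(\theta))$ by truncating at $B$ and setting discarded entries to zero. It satisfies $\lambda\cdot(r-\widetilde m)\ge\|\lambda\|^2$.

Row $i$ is discarded with probability at most $C\delta$, independently of $\widetilde m_i$. The fourth moment of $\widetilde m_i$ is at most $C(M)$. The dependence on $\theta$ is only through the two bounded scalars $\mu_T\cdot\theta$ and $\|\theta\|$, and is Lipschitz in them. The uniform law of large numbers therefore gives, w.h.p.,
\[
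\|\lambda\|\ge(1-C\delta)R_\theta-C\delta\sqrt n-C(M)\sqrt n/B-o(\sqrt n).
\]
By \eqref{nondeg}, we can choose $\delta$ independently of $M$, and then $B$, so that $\|\lambda\|\ge(1-\varepsilon/4)R_\theta$. With \eqref{hbound}, this gives $\widetilde\Phi\ge c\varepsilon n$ w.h.p. By \eqref{G1}, the same holds for $\Phi$, with a smaller $c$.

Hence, for every $\theta$, either $\sum_{i\in I}(m_i)_-$ is at least a fixed multiple of $n$, or, in the strong case, $3\delta+n_1^{-1}\sum_{y_i=1}m_i$ is below a fixed negative number. In the first case, the bound on $\sum_im_i^2$ shows that a fixed proportion of these margins is below a fixed negative number. In either case $Q\ge c_2n$, where $c_2>0$ does not depend on $\eta$.

\emph{Back to the binary design.} Lemma \ref{lem:lind} gives $\E\min_\Theta Q\ge c_2n-o(n)$. Changing one row changes this minimum by a bounded amount. By the bounded differences inequality, it is smaller than $c_2n/2$ with exponentially small probability. We take a union bound over the $e^{o(n)}$ triples. For $\eta$ small, this excludes \eqref{round} and proves the theorem.\qed

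\section{Separation above the threshold}\label{sec:above}

We first construct an approximate separator, and then improve it using columns kept in reserve. Put $\rho'=\min_{j\in\mathcal S}b_j$ and $\Delta=n\rho'\ge c\log n$. In this section, $I$ is the set of all rows in the weak case and of the rows of class $0$ in the strong case.

\subsection{An approximate separator}

\begin{lemma}\label{lem:approx}
Under the assumptions of Theorem \ref{thm:above}, there is a deterministic set $F\subset\mathcal S$ of size proportional to $p$, and an affine function $g$ using only the columns and data outside $F$, such that w.h.p.
\[
\sum_{i\in I}(1-y_ig(x_i))_+^4=o(n),
\]
and, in the strong case, $g(\Nb)\ge1/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bounded}, there are constants $\alpha>0$ and $M$, and $g^*\in\G_M$, with $R(g^*+Z)\le(1-4\alpha)\sqrt p$. Let $F$ consist of the $\lfloor\varepsilon'p\rfloor$ columns of $\mathcal S$ with the smallest $|\theta_j^*|$. We set these coordinates of $\theta^*$ to zero. This changes $R$ by at most $CM\sqrt{\varepsilon'n}$.

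Let $T$ be the set of columns outside $F$ where both $|\theta_j^*|$ and $|\mu_j|$ are at most $\tau\sqrt\rho$. Let $H$ contain the other columns outside $F$, and let $g_H$ be the heavy part of $g^*$. For small fixed $\varepsilon',\kappa>0$ and large $p$,
\[
R(g^*+Z)+\kappa\sqrt n\le(1-\alpha)\sqrt{|T|}.
\]
We apply \eqref{G2} with $r_i=\kappa$ and
\[
\Theta=\{\theta:\|\theta\|\le M+2,\ \|\theta\|_\infty\le2\tau\sqrt\rho\},\qquad
\Lambda=\{\lambda\in\mathcal K:\|\lambda\|\le1\}.
\]
Here $\widetilde\Phi=\min_\theta\big(\|\Pi(r-\widetilde m(\theta))\|+h\cdot\theta\big)_+$. Consider
\[
\theta_j=\theta_j^*-|T|^{-1/2}h_j\,1_{\{|h_j|\le\tau\sqrt{\rho|T|}\}}.
\]
The truncation level has order $d^{1/10}$ and tends to infinity. Thus w.h.p. $\theta\in\Theta$ and
\[
\|\theta\|^2=\|\theta_T^*\|^2+1+o(1),\qquad \mu_T\cdot\theta=\mu_T\cdot\theta_T^*+o(1),\qquad h\cdot\theta=-\sqrt{|T|}+o(\sqrt n).
\]
The uniform law of large numbers and the central limit theorem give
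\[
\|\Pi(r-\widetilde m(\theta))\|\le R(g^*+Z)+\kappa\sqrt n+o(\sqrt n).
\]
So $\widetilde\Phi=0$ w.h.p. In the Gaussian model, w.h.p. some $\theta\in\Theta$ therefore has $\|\Pi(r-m(\theta))\|\le1$.

Let $Q=\sum_{i\in I}(\kappa-m_i)_+^4$. In the strong case, add the term $n_1\ell(n_1^{-1}\sum_{y_i=1}m_i-\kappa)$. Round the coordinates of $\theta$ independently and without bias to adjacent multiples of $\eta/\sqrt p$. W.h.p. all Gaussian rows have norm $O(\sqrt p)$, so the change in each margin has fourth moment $O(\eta^4)$.

The minimum of $Q$ over the grid of possible rounded vectors is thus at most $C\eta^4n+C$ w.h.p. It is always at most $Q$ evaluated at $\theta=0$, whose second moment is $O(n^2)$. Its expectation is consequently at most $C\eta^4n+o(n)$. Lemma \ref{lem:lind} transfers this bound to the binary design. We let $\eta\to0$ slowly, apply Markov's inequality, and divide a minimizing function by $\kappa$.
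\end{proof}

\subsection{Corrections by fresh columns}

Constants may now also depend on $\varepsilon$.

\begin{lemma}\label{lem:correct}
W.h.p. there is an affine $g$ such that the vector $v_i=(1/2-y_ig(x_i))_+$, $i\in I$, satisfies
\[
\|v\|_2^2+\|v\|_4^4\le ne_*,\qquad e_*=2^{-\lfloor\Delta^{1/12}\rfloor},
\]
and, in the strong case, $g(\Nb)>0$.
\end{lemma}

\begin{proof}
For $k\le k_*=\lfloor\Delta^{1/12}\rfloor$, take disjoint sets $F_k\subset F$ of size $\lfloor|F|/(2k^2)\rfloor$. Define the targets $\kappa_1=1$ and $\kappa_{k+1}=\kappa_k-1/(4k^2)$, which stay above $1/2$. We start with the function of Lemma \ref{lem:approx}.

At step $k$, put $q=|F_k|$, $v_i=(\kappa_k-y_ig(x_i))_+$, and $e_k=(\|v\|_2^2+\|v\|_4^4)/n$. The vector $v$ is independent of the columns of $F_k$. We add to $g$ the function $\sum_{j\in F_k}z_jx_j$, where
\[
z_j=\frac{C_0}{qb_j}\sum_{l\in I}v_ly_l(x_{lj}-\E x_{lj}).
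\]
Margin $i$ increases by $v_iU_i+W_i$, with
\[
U_i=\frac{C_0}q\sum_{j\in F_k}\frac{x_{ij}(1-\E x_{ij})}{b_j},\qquad
W_i=\frac{C_0y_i}q\sum_{j\in F_k}\frac{x_{ij}}{b_j}\sum_{l\in I\setminus\{i\}}v_ly_l(x_{lj}-\E x_{lj}).
\]
We condition on the previous steps. For $C_0$ large, $U_i\ge0$ has mean at least $2$ and variance at most $C/(q\rho')$. Hence $\PP(U_i<1)\le Ck^2/\Delta$. The terms of $W_i$ indexed by $j$ are independent and centered. Expanding its fourth moment gives
\[
\E W_i^4\le C\Big(\frac{\|v\|_2^4}{q^2}+\frac{\|v\|_4^4}{q^3\rho'^2}+\frac{\|v\|_2^4}{q^3\rho'}\Big)\le Ck^6e_k(e_k+1/\Delta).
\]
The new deficit at row $i$ is at most
\[
v_i1_{U_i<1}+\big(|W_i|-1/(4k^2)\big)_+.
\]
Using $(|W|-t)_+^2\le W^4/t^2$, we obtain $\E e_{k+1}\le Ck^{10}e_k(e_k+1/\Delta)$. By Markov's inequality, the probability that some step fails to halve $e_k$ is at most
\[
C\sum_{k\le k_*}k^{10}\big(2^{1-k}e_1+1/\Delta\big)\le C(e_1+\Delta^{-1/12}).
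\]
Since $e_1=o(1)$ w.h.p., the bound on $v$ follows.

In the strong case, the $z_j$ are independent, centered, and independent of the entries of class $1$ in $F_k$. As $\E(\Nb_j)^2\le Cb_j$, the change in $g(\Nb)$ has second moment at most $C\|v\|_2^2/q\le Ck^2e_k$. Stopping at the first failed step, the total expected absolute change is $O(\sqrt{e_1})$. Thus $g(\Nb)$ remains positive w.h.p.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}

Let $g,v$ be given by Lemma \ref{lem:correct}. W.h.p., every row and every column of the submatrix $\mathcal S$ has at most $C\Delta$ ones.

\emph{Strong overlap.} On $O_s$, we can write $\Nb=\sum_{i\in I}\lambda_ix_i$ for a probability vector $\lambda$. Since $g(\Nb)>0$, we have $\lambda\cdot v\ge1/2$. On $\mathcal N$, each row $i$ has a one in some $j\in\mathcal S$, so $\lambda_i\le\Nb_j\le C\Delta/n$. This gives
\[
1/2\le\lambda\cdot v\le C\Delta\sqrt{e_*}\longrightarrow0,
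\]
a contradiction.

\emph{Weak overlap.} If $\Delta\ge\log^{13}n$, then $ne_*\to0$. All margins are positive and the classes are separated.

Suppose now that $\Delta<\log^{13}n$. We may assume that $\PP(\mathcal N)$ is bounded away from zero. From here on we use only the columns of $\mathcal S$. Two distinct rows are \emph{neighbours} if they have a one in the same column. A row is \emph{short} if it has fewer than $c_3\Delta$ ones, where $c_3$ is a small constant. Appendix \ref{app:count} shows that w.h.p.:
\begin{enumerate}
\item[(P1)] two short rows are never neighbours and have no common neighbour;
\item[(P2)] $\sum_{j\in\mathcal S}(\sum_{i\in S}x_{ij}-1)_+\le2|S|$ for every set $S$ of at most $n/\Delta^5$ rows.
\end{enumerate}

On $O_w$, Gordan's theorem gives a probability vector $\lambda$ with
\begin{equation}\label{dual}
\sum_i\lambda_iy_i(1,x_i)=0.
\end{equation}
Again $\lambda\cdot v\ge1/2$. We show that $\lambda$ cannot be so concentrated on $\mathcal N$. Put $\Gamma(s)=\max_{|S|\le s}\lambda(S)$.

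Take a set $S$ of at most $s$ rows. For each short row of $S$, choose one of its columns and replace that row by the other rows having a one in this column. By \eqref{dual}, their total weight is at least its weight. By (P1), these replacement sets are disjoint and contain no short row. We obtain a set $S_1$ without short rows, with $|S_1|\le C\Delta s$ and $\lambda(S)\le2\lambda(S_1)$.

Let $S_2$ consist of $S_1$ and its neighbours, so $|S_2|\le C\Delta^3s$. Suppose that this bound is at most $n/\Delta^5$. For each column $j$, let $t_j$ be the sum of the $\lambda_ix_{ij}$, $i\in S_2$, with the largest one omitted. Integrating (P2) over the level sets of $\lambda$ gives $\sum_jt_j\le2\lambda(S_2)$.

If column $j$ has a one in $S_1$, all its ones lie in $S_2$. By \eqref{dual}, its largest weight is then at most $t_j$, so its total weight is at most $2t_j$. Summing over these columns gives
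\[
c_3\Delta\,\lambda(S_1)\le4\lambda(S_2).
\]
We have proved that $\Gamma(s)\le(C/\Delta)\,\Gamma(C\Delta^3s)$ whenever $C\Delta^3s\le n/\Delta^5$. For large $\Delta$, we have $C/\Delta\le(C\Delta^3)^{-3/10}$. Iterating and using $\Gamma\le1$, we find for all $s>0$
\[
\Gamma(s)\le(C\Delta^8s/n)^{3/10}.
\]
At most $ne_*\min(t^{-2},t^{-4})$ entries of $v$ exceed $t$. Therefore
\[
\frac12\le\lambda\cdot v\le C(\Delta^8e_*)^{3/10}\int_0^\infty\min(t^{-3/5},t^{-6/5})\,dt\longrightarrow0.
\]
This contradiction completes the proof.\qed

\section{Conclusion and perspectives}

Under the assumptions of Theorems \ref{thm:below} and \ref{thm:above}, and away from the threshold, existence is decided by two checks: the column condition and the comparison of $p$ with \eqref{threshold}. The two thresholds can be far apart. For balanced classes without signal and a common frequency much larger than $\log p/p$, ordinary logistic regression supports one predictor per case, while the limit imbalanced estimate supports about $0.39$. The close agreement between the two estimates observed in small dimension in \cite{Runge} therefore does not extend to this whole regime.

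Our theorems cover any fixed imbalance ratio, but not a ratio $n_0/n_1$ growing with $p$. They also leave open the behaviour above the threshold when $\mathcal N$ fails. For spontaneous reports, the most useful extension would allow dependent predictors, starting with the negative correlation structure considered in \cite{Runge}.

\appendix

\section{Proof of Lemma \ref{lem:lind}}\label{app:lind}

For fixed $\zeta\ge1$, put
\[
\mathcal F=-\zeta^{-1}\log\sum_{\theta\in\Theta}e^{-\zeta Q(\theta)}.
\]
It differs from $\min_\Theta Q$ by $O(n/\zeta)$. Let $\langle\cdot\rangle$ denote the average with weights proportional to $e^{-\zeta Q}$. Put $w_i=1$ in case (a), and $w_i=1+(\kappa-m_i)_+^4$ in case (b). Direct differentiation gives
\[
|\partial^k\mathcal F/\partial\xi_{ij}^k|\le C(\zeta)(\tau\sqrt\rho)^k\langle w_i^3\rangle,\qquad k=2,3.
\]
In case (b), let $\langle\cdot\rangle_i$ use the weights $e^{-\zeta Q_i}$. Chebyshev's association inequality gives
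\[
\langle w_i^3\rangle=\frac{\langle w_i^3e^{-\zeta w_i}\rangle_i}{\langle e^{-\zeta w_i}\rangle_i}\le\langle w_i^3\rangle_i.
\]
These last weights are independent of row $i$. For fixed $\theta$, the twelfth moment of $m_i$ is bounded, whichever entries have already been replaced by Gaussian variables.

We replace the entries $\xi_{ij}$ one at a time, using Taylor's formula at zero. Both versions are centered, and their variances differ by $O(|\mu_j|/\sigma_j)=O(\tau)$. Both satisfy
\[
\E\big[|\xi_{ij}|^3(1+\tau\sqrt\rho\,|\xi_{ij}|)^{12}\big]\le C/\sqrt\rho.
\]
This controls the third derivative at all intermediate values. Each replacement therefore changes $\E\mathcal F$ by $O(\tau^3\rho)$. The total change is $O(np\rho\tau^3)=O(nd^{-1/5})$. We let $p\to\infty$ and then $\zeta\to\infty$.\qed

\section{Counting estimates}\label{app:count}

Let $S_1,\dots,S_N$ be independent, with $N\le Cn$. Suppose each is a sum of independent Bernoulli variables with total mean at most $C\nu$. For $1\le z\le1/\nu$, the bound $\PP(S_i\ge k)\le(C\nu)^k/k!$ gives $\E z^{(S_i-1)_+}\le1+Cz\nu^2$. Taking $z=m/(n\nu^2)$, we obtain
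\begin{equation}\label{excess}
\PP\Big(\sum_i(S_i-1)_+\ge m\Big)\le(Cn\nu^2/m)^m,\qquad0<m\le n\nu.
\end{equation}
The inequality is trivial when this value of $z$ is below one.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
We use the following bound of Bandeira and van Handel \cite{BvH}. If an $n\times p$ matrix has independent centered entries with variances at most $C$ and absolute values at most $B$, its norm exceeds $C'\sqrt{n+p}+t$ with probability at most $(n+p)e^{-ct^2/B^2}$. For $(\xi_{ij})$ we have $B^2\le Cn/\log n$, so its norm is $O(\sqrt n)$ w.h.p. Since $\|\mu\|\le C$, this proves (a). Chernoff's inequality gives (b).

For (c), apply \eqref{excess} with $\nu=b(J)$ and $m=\alpha nb(J)$. Since $nb(J)\ge c|J|\log p$, the failure probability is at most $p^{-2|J|}$ when $c_\alpha$ is small. We sum over nonempty sets $J$.

W.h.p., no column with $pb_j>\log^2p$ is low. Summing over the other columns, we have $\sum_je^{-n_1a_j}=O(1)$ and $\sum_je^{-n_0b_j}=O(1)$, because $\PP(\mathcal C)$ is bounded away from zero. Put $t=1/(10K)$. For $c_0$ small, Chernoff's inequality bounds the probabilities of being low in the two classes by
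\[
e^{-(1-t)n_1a_j}\qquad\text{and}\qquad e^{-(1-t)n_0b_j}.
\]
H\"older's inequality gives $\E|L|=O(p^{1/10})$. So w.h.p. $|L|\le n^{1/5}$, $b(L)=o(1)$, and at most $n^{1/4}$ rows meet $L$.

Being low is a decreasing event, while sharing a row is increasing. By Harris's inequality, the expected number of pairs of low columns with $pb_j\le\log^2p$ that share a row is $O(p^{1/5}\log^4n/n)=o(1)$.

Column $j$ is independent of the set of rows meeting $L\setminus\{j\}$. If this set has at most $n^{1/4}$ elements, the probability that column $j$ has more than $c_0nb_j/2$ ones there is at most $(Cn^{-3/4})^{c_0nb_j/2}$. A union bound proves (d).

Finally, $(1-t)(1+1/K)>1$ and $n_1a_j\ge c\log p$. Under \eqref{B}, the expected number of columns that are low in class $0$ therefore tends to zero. This proves (e).
\end{proof}

\begin{proof}[Proof of (P1) and (P2)]
Here $\Delta<\log^{13}n$ and $\PP(\mathcal N)$ is bounded away from zero. In each class, the mean number of ones of a row in $\mathcal S$ is therefore at least $\log n-O(1)$. It is also at least $c\Delta$. For $c_3$ small, a row is short with probability $O(n^{-9/10})$.

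Two given rows are neighbours or have a common neighbour with probability $O(\Delta^4/n)$. By Harris's inequality, the expected number of pairs violating (P1) is $O(n^{-4/5}\Delta^4)=o(1)$.

For a set of $k$ rows, apply \eqref{excess} to the columns, with $\nu=k\rho'$ and $m=2k$. The probability that (P2) fails is at most
\[
\sum_{1\le k\le n/\Delta^5}\Big(\frac{en}k\Big)^k\Big(\frac{C\Delta^2k}n\Big)^{2k}\le\sum_{k\ge1}(C/\Delta)^k=o(1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AA} A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika} 71 (1984).

\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44 (2016).

\bibitem{BR} A. Basak and M. Rudelson. Sharp transition of the invertibility of the adjacency matrices of sparse random graphs. \emph{Probab. Theory Related Fields} 180 (2021).

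\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton Conference} (2008).

\bibitem{CS} E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48 (2020).

\bibitem{CLM} H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. Preprint (2024).

\bibitem{Chatterjee} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34 (2006).

\bibitem{Cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14 (1965).

\bibitem{DKT} Z. Deng, A. Kammoun and C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. \emph{Inf. Inference} 11 (2022).

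\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50 (1985).

\bibitem{GLR} V. Guruswami, J. R. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica} 30 (2010).

\bibitem{KR} J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56 (1998).

\bibitem{KM} S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{LT} A. E. Litvak and K. E. Tikhomirov. Singularity of sparse Bernoulli matrices. \emph{Duke Math. J.} 171 (2022).

\bibitem{Mignacco} F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani and L. Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. \emph{ICML} (2020).

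\bibitem{MRSS} A. Montanari, F. Ruan, B. Saeed and Y. Sohn. Universality of max-margin classifiers. Preprint (2023).

\bibitem{MS} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT} (2022).

\bibitem{Owen} A. B. Owen. Infinitely imbalanced logistic regression. \emph{J. Mach. Learn. Res.} 8 (2007).

\bibitem{OT} S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7 (2018).

\bibitem{Runge} V. Runge. The limit imbalanced logistic regression by binary predictors and its fast lasso computation. arXiv:1703.08995 (2017).

\bibitem{Silvapulle} M. J. Silvapulle. On the existence of maximum likelihood estimators for the binomial response models. \emph{J. Roy. Statist. Soc. B} 43 (1981).

\bibitem{TY} W. Tang and Y. Ye. The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. \emph{Electron. J. Stat.} 14 (2020).

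\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT} (2015).

\end{thebibliography}

\end{document}
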